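# Chaos and undecidability in causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulman and Srivastava showed that causal identification can be badly conditioned, by iterating a "peel-off" operator that amplifies errors. We ask what such an operator does when it is iterated indefinitely on stationary data. We fix a time-series graph in which the effect of a sustained treatment is identifiable at every horizon, and take the observed process to be a stationary finite Markov chain with positive transition probabilities. We show that the effect, as a function of the duration of treatment, can follow any orbit of any pole-free rational map of a compact real algebraic set. In particular it can be chaotic. It can also simulate a computer: it is undecidable whether a treatment takes a success rate of 1/2 to the limit 9/10 or to the limit 1/10. All the chains used are exactly compatible with the graph.

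## 1 Introduction

Many causal questions concern a treatment that is kept up for a long time. Experiments of that length are rarely feasible, so one would like to infer the answer from passive records. For any fixed duration, the framework of Pearl (1995) says what it means for the records to determine the answer, and the algorithms of Shpitser and Pearl (2006) and Huang and Valtorta (2008) find a formula whenever one exists.

Schulman and Srivastava (2016) discovered that these formulas can have condition number $\Omega(\exp(n^{0.49}))$ on graphs with $n$ visible nodes. Their example repeatedly applies a *peel-off operator*, which deletes the conditional probabilities of some intervened nodes and then sums out another node. Gordon et al. (2021) bounded the condition number for graphs with small confounded components. On the computational side, Wang and Kwiatkowska (2023) proved that a single back-door adjustment is #P-hard for structured probabilistic circuits. In both lower bounds, the observed distribution has a description that grows with the graph.

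This paper concerns one fixed observed process and a growing horizon. Suppose that the process is a stationary finite Markov chain with positive transitions, so that it forgets its past geometrically fast. If treatment is unconfounded given the observed history, the g-formula of Robins (1986) expresses its effect through powers of a positive stochastic matrix. The effect then converges, and linear algebra finds the limit. We show that when identification goes through a peel-off operator instead, the effect need not converge, and when it does its limit cannot in general be computed from the chain.

To our knowledge this question has not been studied. Jahn et al. (2025) consider how to decide *whether* an effect in a time series is identifiable. Aalaila et al. (2025) study counterfactuals in systems whose observed dynamics are already chaotic. The undecidability results for probabilistic planning (Madani et al., 2003) involve a search over sequences of actions, whereas our sequence is constant.

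### 1.1 Sustained treatment in a semi-Markovian graph

A *semi-Markovian graph* is a directed acyclic graph with visible and hidden nodes, in which hidden nodes have no parents. As in Schulman and Srivastava (2016), a hidden node may have many children. A *model* gives the hidden nodes independent laws and gives each visible node a conditional law given its parents. All ranges are finite. The intervention $\mathrm{do}(X=x)$ replaces the conditional law of $X$ by the constant $x$. An intervention distribution is *identifiable* if it is determined by the observed marginal whenever that marginal is positive.

We use a single graph, truncated at a horizon $T$. The visible nodes of $\mathcal G_T$, in temporal order, are
$$S_0,\ M_1,X_1,S_1,\ \dots,\ M_T,X_T,S_T .$$
We call $S_t$ the state, $M_t$ the measurement and $X_t\in\{0,1\}$ the treatment. The edges are as follows.

- There is an edge $M_t\to X_t$, and an edge from $X_t$ to every later visible node.
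- A hidden node $U_0$ is a parent of all states and measurements.
- For $1\le t\le T$, a hidden node $U_t$ is a parent of $X_t$ and of all $S_s$ and $M_s$ with $s<t$.

Thus a treatment decision depends on the current measurement, on earlier decisions, and on a hidden trait that may also have shown in earlier records.

**Definition 1.1 (Resetting chain).** Let $\mathcal S$ and $\mathcal M$ be finite sets. Draw $S_0$ from a positive law $\mu_0$ on $\mathcal S$. Given the past, draw $(M_t,X_t,S_t)$ from positive transition probabilities $p(m,x,s'\mid S_{t-1})$ that do not depend on $t$. This process is a *resetting chain* if there is a law $\nu$ with
$$p(m,0,s'\mid s)=p(m,0\mid s)\,\nu(s'),$$
that is, if the state is drawn afresh whenever treatment is withheld. It is *stationary* if $S_1$ also has law $\mu_0$.

**Proposition 1.1.** *For every resetting chain and every $T$, the law of the first $T$ steps is the observed marginal of a model on $\mathcal G_T$.*

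The proof is in Appendix A. We show in Section 2.1 that the law $\mu_t$ of $S_t$ under $\mathrm{do}(X_1=\dots=X_t=1)$ is identifiable, and is the same for all $T\ge t$. A resetting chain and a set $\mathcal Y\subseteq\mathcal S$ of successful states therefore determine a *response curve*
$$e_t:=\mathbb P\big(S_t\in\mathcal Y\mid \mathrm{do}(X_1=\dots=X_t=1)\big),\qquad t\ge0 .$$
For a stationary chain, $e_0$ is the success rate seen in the records at every time.

### 1.2 Results

**Question 1.** *Which sequences are response curves of stationary chains?*

A *real algebraic set* $K\subseteq\mathbb R^d$ is the common zero set of finitely many polynomials. A map is *regular* on a set if each coordinate is a ratio of polynomials whose denominator does not vanish on that set. We write $f^t$ for the $t$-th iterate of $f$.

**Theorem 1.2.** *Let $K$ be a compact real algebraic set, and let $f:K\to K$ and $y:K\to(0,1)$ be regular. There are an integer $L$, sets $\mathcal S,\mathcal M,\mathcal Y$, and for each $\omega\in K$ a stationary resetting chain $P_\omega$ whose response curve satisfies*
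$$e_{Lt}=y\big(f^t(\omega)\big)\qquad\text{for all }t\ge0 .$$
*At intermediate times the curve lies between $e_{Lt}$ and $e_{L(t+1)}$. If $K,f,y,\omega$ are specified by rational numbers, then $P_\omega$ has rational probabilities and can be computed from them.*

Angle doubling on the circle is one such map.

**Corollary 1.3.** *There are an integer $L$ and a smooth family of stationary resetting chains $P_\theta$, $\theta\in\mathbb R/2\pi\mathbb Z$, with*
$$e_{Lt}=\tfrac12+\tfrac25\cos(2^t\theta).$$
*For almost every $\theta$, the response curve is dense in $[1/10,9/10]$.*

This behaviour survives perturbation of the chain (Proposition 2.4). It also exhibits ill-conditioning as sensitive dependence on initial conditions. As a by-product, the condition number on $\mathcal G_T$ is exponential in the number of nodes, even for perturbations that remain stationary and compatible with the graph (Remark 2.2).

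**Question 2.** *If the response curve is known to converge, can its limit be computed?*

**Theorem 1.4.** *From a counter machine one can compute a stationary resetting chain with rational probabilities, and a set $\mathcal Y$, such that $e_0=1/2$ and*
$$\lim_{t\to\infty}e_t=\begin{cases}9/10&\text{if the machine halts,}\\ 1/10&\text{otherwise.}\end{cases}$$
*Hence no algorithm decides whether sustained treatment eventually helps or harms, even when the observed process is given exactly and one of these two limits is promised.*

Neither phenomenon occurs if the dependence on the previous state is a *weak edge* in the sense of Schulman and Srivastava. Following them, call two positive vectors *$\xi$-close* if the logarithms of corresponding entries differ by at most $\xi$.

**Proposition 1.5.** *Consider a resetting chain in which the laws $p(\cdot\mid s)$, $s\in\mathcal S$, are pairwise $\epsilon$-close, with $\epsilon<2/3$. Then $\mu_t$ converges geometrically. If a second resetting chain has initial and transition probabilities $\xi$-close to those of the first, then their identified laws are $\frac{3\xi}{1-3\epsilon/2}$-close at every time.*

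Theorem 1.2 and Corollary 1.3 are proved in Section 2, Theorem 1.4 in Section 3, and Proposition 1.5 in Section 4.

## 2 Chaotic examples

We first outline the argument. On Markov data, peeling off one time step acts as a rational map $\Phi$ on laws of the state. This map uses its argument twice, once to draw a measurement and once to draw the state that is carried forward. It can therefore turn one sample from a law into two independent samples. Repeating this yields many samples, and a final conditioning step evaluates any desired rational function of the law. We run all these stages at once, on disjoint sets of states, so that the transition probabilities do not depend on time.

### 2.1 Identification on $\mathcal G_T$: the response map

**Notation.** Laws are row vectors and $\mathbf 1$ is the all-ones column. For a resetting chain, put
$$E(s,m):=p(m\mid s),\qquad A_m(s,s'):=p(m,1,s'\mid s).$$

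**Definition 2.1 (Response map).** For a law $\mu$ on $\mathcal S$,
$$\Phi(\mu):=\sum_{m\in\mathcal M}(\mu E)(m)\,\frac{\mu A_m}{\mu A_m\mathbf 1}.\tag{1}$$

**Lemma 2.1.** *The law $\mu_t$ is identifiable in $\mathcal G_T$ for $t\le T$. For a resetting chain, $\mu_t=\Phi^t(\mu_0)$.*

*Proof.* Take any model with a positive observed marginal, and write each visible node as a function of its parents and private noise. Let $Q_t$ be the law of the nodes from $S_t$ onwards under $\mathrm{do}(X_1=\dots=X_t=1)$.

Work under this intervention, and let $Z$ be the values that the nodes from $S_{t+1}$ onwards would take if $X_{t+1}$ were also set to 1. The pair $(M_{t+1},Z)$ depends neither on $U_{t+1}$ nor on the private noise of $X_{t+1}$. So $X_{t+1}$ is independent of $Z$ given $M_{t+1}$, and
$$Q_{t+1}(z)=\sum_m Q_t(M_{t+1}=m)\,Q_t(z\mid M_{t+1}=m,\,X_{t+1}=1).\tag{2}$$
This is the peel-off operator for our graph. Since $Q_0$ is the observed marginal, every $Q_t$ is positive and identifiable by induction.

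Suppose that $Q_t$ is the chain started from $\mu$. The conditional law in (2) is then the chain started from $\mu A_m/\mu A_m\mathbf 1$. Hence $Q_{t+1}$ is the chain started from $\Phi(\mu)$. □

Stationarity places no restriction on $\Phi$ or on the starting point.

**Lemma 2.2.** *Let $E$ be a positive stochastic matrix, let the $A_m$ be positive matrices, and let $\mu_0$ be a positive law. Some stationary resetting chain has initial law $\mu_0$ and response map (1).*

*Proof.* Multiplying all the $A_m$ by $\delta>0$ does not change (1). Take $\delta$ so small that, after scaling, $A_m\mathbf 1<E(\cdot,m)$ and $\mu_0\bar A<\mu_0$ entrywise, where $\bar A=\sum_mA_m$. Define
$$\nu=\frac{\mu_0-\mu_0\bar A}{1-\mu_0\bar A\mathbf 1},\qquad p(m,1,s'\mid s)=A_m(s,s'),$$
$$p(m,0,s'\mid s)=\big(E(s,m)-(A_m\mathbf 1)(s)\big)\,\nu(s').$$
These are positive transition probabilities. The law of $S_1$ is $\mu_0\bar A+(1-\mu_0\bar A\mathbf 1)\nu=\mu_0$. □

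**Remark 2.1.** Convergence already fails with binary nodes. Let $E$ copy the state, and let $A_m$ send $s$ to $\mathrm{NAND}(m,s)$, each with error probability $0.01$. In terms of $u=\mu(1)$,
$$\Phi(u)=0.01+0.98\big(1-u(0.01+0.98u)\big).$$
This maps each of the intervals $[0,0.1]$ and $[0.97,1]$ into the other.

### 2.2 The programmed chain

Let $\Sigma$ be a finite alphabet and $\Delta$ the simplex of laws on $\Sigma$.

**Lemma 2.3.** *Let $F$ be a regular map from $\Delta$ into its relative interior, and let $K$ be a compact subset of that interior. There are an integer $L$ and stationary resetting chains $P_u$, $u\in K$, whose states are words over $\Sigma$, with the following properties.*

1. *Under $\mu_{Lt}$, the first letter of the state has law $F^t(u)$.*
2. *At intermediate times its law lies on the segment from $F^t(u)$ to $F^{t+1}(u)$.*
3. *The initial and transition probabilities of $P_u$ are regular functions of $u$.*

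Every response map is itself a regular map of a simplex into its interior. Up to a constant slowdown, the lemma therefore describes all the dynamics that can occur.

*Proof.* **Step 1: a positive representation of $F$.** We use the theorem of Pólya (1928): if a homogeneous polynomial is positive on $\Delta$, then its product with any sufficiently high power of $\sum_iu_i$ has a positive coefficient on every monomial of the resulting degree. Its use for simulating rational functions of a law from independent samples is due to Mossel and Peres (2005).

Write the coordinates of $F$ over a common denominator that is positive on $\Delta$. The numerators are then positive on $\Delta$. Homogenize them using $\sum_i u_i$, and apply Pólya's theorem to reach a common degree $2^k$ with $k\ge1$. Divide each coefficient equally among the words that give its monomial. This yields a positive $\Sigma^{2^k}\times\Sigma$ matrix $B$ with
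$$F(u)=\frac{u^{\otimes2^k}B}{u^{\otimes2^k}B\mathbf 1}.$$

Let $L=k+1$. Let $N$ be the stochastic matrix that resamples a letter uniformly with probability $\eta$. Put
$$R=\frac1L\sum_{i=0}^kN^{2i},\qquad B'=(N^{-2k}R)^{\otimes2^k}\,B\,R^{-1}.$$
Both $N$ and $R$ tend to the identity as $\eta\to0$. Fix $\eta>0$ so small that $B'$ is positive and $uR^{-1}$ is positive for every $u\in K$. Since $R^{-1}\mathbf 1=\mathbf 1$,
$$\tilde F(v):=\frac{(vN^{2k})^{\otimes2^k}B'}{(vN^{2k})^{\otimes2^k}B'\mathbf 1}=F(vR)\,R^{-1}.\tag{3}$$

**Step 2: the stages.** Let $\mathcal S=\mathcal M$ be the disjoint union of the sets $\Sigma^{2^i}$ for $0\le i\le k$. We call $\Sigma^{2^i}$ *level $i$*, and write $N_i=N^{\otimes2^i}$. Let $E$ be block diagonal, with block $N_i$ on level $i$. Each $A_m$ has a single nonzero block.

- If $m$ has level $i<k$, the block goes from level $i$ to level $i+1$. For words $s,s_1,s_2$ of level $i$, it is $A_m(s,s_1s_2)=N_i^2(s,s_1)\,N_i(m,s_2)$, where $N_i^2$ is the matrix square.
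- If $m$ has level $k$, the block goes from level $k$ to level $0$ and equals $B'$.

Call a law *balanced* if each level has mass $1/L$. The map (1) preserves balance. On balanced laws, the conditional law that it produces on a level depends only on the conditional law on the cyclically preceding level.

Let $[v_0,\dots,v_k]$ be the balanced law whose conditional law on level $i$ is $(v_iN^{2i})^{\otimes2^i}$. Apply (1) to it, and consider the terms in which $m$ has level $i<k$. The first half of the new word has law $(v_iN^{2i+2})^{\otimes2^i}$ whatever $m$ is. The second half is an independent noisy copy of $m$, and after averaging over $m$ it has that same law. The terms in which $m$ has level $k$ give $\tilde F(v_k)$ on level 0. Thus
$$\Phi[v_0,\dots,v_k]=[\tilde F(v_k),v_0,\dots,v_{k-1}].\tag{4}$$

Take $\mu_0=[v,\dots,v]$ with $v=uR^{-1}$. After $r\le L$ steps, the first $r$ entries are $\tilde F(v)$ and the others are $v$. The first letter then has law
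$$vR+\frac1L\sum_{i<r}(1-\eta)^{2i}\,\big(\tilde F(v)-v\big).$$
As $r$ goes from $0$ to $L$, this moves along the segment from $vR=u$ to $\tilde F(v)R=F(u)$. Iterating gives properties 1 and 2.

**Step 3: removing the zeros.** Let $J_1$ be the stochastic matrix that replaces a state by a uniform word of the same level. Let $J_2$ choose a uniform level and then a uniform word of that level. Put
$$C=I+\zeta(J_2-J_1).$$
Then $C\mathbf 1=\mathbf 1$, and $\mu C=\mu$ for balanced $\mu$. Replace $E$ by $CE$ and each $A_m$ by $CA_mC$. On a balanced $\mu$, the new response map gives $\Phi(\mu)C=\Phi(\mu)$, so (4) still holds.

The diagonal blocks of $C$ are $I+O(\zeta)$, and each other block is $\zeta$ times a fixed positive matrix. The nonzero blocks of $E$ and $A_m$ are positive. Hence every entry of $CE$ and $CA_mC$ is a polynomial in $\zeta$ with a positive lowest-order coefficient. All these entries are positive for small $\zeta>0$.

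Finally, apply Lemma 2.2. By compactness one value of $\delta$ serves all $u\in K$, and the formulas in that lemma give property 3. □

*Proof of Theorem 1.2.* Replacing $K$ by the graph of $y$, we may assume that $y$ is a coordinate. Let the other coordinates be $\omega_1,\dots,\omega_d$, with $|\omega_i|<\rho$ on $K$. Take $\Sigma=\{1,\dots,d,+,-\}$ and set
$$u_i=\beta(\omega_i+\rho),\qquad u_+=y,\qquad u_-=1-u_+-\sum_{i=1}^d u_i .$$
For small $\beta>0$, this affine map identifies $K$ with an algebraic subset of the interior of $\Delta$.

We now extend $f$ to $\Delta$. Use affine coordinates whose origin is the centre of $\Delta$. Write $K=\{h=0\}$ with $h$ a sum of squares, and $f=g/q$ with $q$ nonzero on $K$. For $\lambda>0$ define
$$F=\frac{q\,g}{q^2+\lambda h}.$$
This map has no poles and agrees with $f$ on $K$.

Let $O$ be an open neighbourhood of $K$ on which $q\ne0$ and $g/q$ lies in the interior of $\Delta$. On $O$, the value of $F$ is a convex combination of $g/q$ and the origin. On $\Delta\setminus O$, the polynomial $h$ is bounded away from zero, so $F$ tends uniformly to the origin as $\lambda\to\infty$. For large $\lambda$, therefore, $F$ maps $\Delta$ into its interior. Apply Lemma 2.3, and let $\mathcal Y$ be the set of words beginning with $+$.

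For rational data, each parameter can be found by trying smaller and smaller, or larger and larger, rational values. The required conditions are first-order statements about the reals, and so are decidable (Tarski, 1951). □

### 2.3 Angle doubling

*Proof of Corollary 1.3.* We use an explicit extension of $z\mapsto z^2$. Identify $z\in\mathbb C$ with the vector
$$u_+=\tfrac12+\tfrac25\operatorname{Re}z,\qquad u_1=\tfrac1{40}(2+\operatorname{Im}z),\qquad u_-=1-u_+-u_1 .$$
The closed unit disc lies in the interior of $\Delta$, and $F(z)=2z^2/(1+|z|^4)$ maps $\mathbb C$ into that disc. Apply Lemma 2.3 with $K$ the unit circle and starting point $e^{i\theta}$. We take $\eta$ small enough that $R$ changes each coordinate of a law by at most $1/200$.

This gives the formula for $e_{Lt}$. For almost every $\theta$, the binary expansion of $\theta/2\pi$ contains every finite string, which gives density. □

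**Remark 2.2.** On $\mathcal G_T$, the logarithm of each observed probability of $P_\theta$ has derivative $O(T)$ in $\theta$. For $t=\lfloor T/L\rfloor$, the derivative of $e_{Lt}$ reaches $\frac25 2^t$. Every identifying formula for $\mu_{Lt}$ therefore has componentwise condition number $\Omega(2^{T/L}/T)$. The instability is not only infinitesimal: $P_0$ and $P_{\pi/2^t}$ have $O(T2^{-t})$-close observed marginals, and their responses at time $Lt$ are $9/10$ and $1/10$.

**Proposition 2.4.** *There is $\xi>0$ with the following property. Let $P'$ be a resetting chain whose initial and transition probabilities are $\xi$-close to those of some $P_\theta$, and let $\mu'_t$ be its identified laws. There is an angle $\theta'$ within $1/100$ of $\theta$, depending continuously on $P'$, such that*
$$\Big|\mu'_{Lt}(+\mid\text{level }0)-\tfrac12-\tfrac25\cos(2^t\theta')\Big|\le\tfrac1{100}\qquad\text{for all }t\ge0.$$

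*Proof.* All implied constants are independent of $t$ and $\theta$. We have $\mu'_{t+1}=\Phi(\mu'_t)+O(\xi)$. The map $\Phi$ permutes the level masses cyclically and, through the two factors $C$, multiplies their deviations from $1/L$ by $(1-\zeta)^2$. So every $\mu'_t$ is within $O(\xi)$ of a balanced law.

On balanced laws, $\Phi^L$ acts on the conditional law of level 0 by $\tilde F$. Let $v_t$ be that conditional law under $\mu'_{Lt}$, and let $z_t\in\mathbb C$ correspond to $v_tR$. Since $\Phi$ is Lipschitz, $z_{t+1}=F(z_t)+O(\xi)$.

Now $|F(z)|=1-O((|z|-1)^2)$, so for small $\xi$ induction gives $|z_t|=1+O(\xi)$. Hence $\arg z_{t+1}=2\arg z_t+\delta_t$ modulo $2\pi$, with $\delta_t=O(\xi)$. Put
$$\theta'=\arg z_0+\sum_{t\ge0}2^{-t-1}\delta_t .$$
Then $\theta'=\theta+O(\xi)$, and $\arg z_t=2^t\theta'+O(\xi)$ for every $t$. The stated bound follows from our choice of $\eta$. The series converges uniformly, so $\theta'$ is continuous in $P'$. □

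## 3 Undecidable examples

By Theorem 1.2, it suffices to simulate a counter machine by a regular map of a torus. Such a map cannot test a counter for zero exactly, nor switch an update off exactly. We let the phases of the simulation grow geometrically in length, so that the resulting errors have a small sum.

We use two registers that are updated alternately under a clock, as in Branicky (1995). Related simulations by polynomial differential equations were given by Graça et al. (2008) and, on spheres, by Cardona et al. (2022). We need a rational map in discrete time, and give the construction in full.

### 3.1 The gadget

Halting is undecidable for counter machines started with empty counters (Minsky, 1967). Give each instruction an extra counter, equal to 1 when that instruction is current and 0 otherwise. The run then has the form
$$n_{j+1}=n_j+D(\chi(n_j)),\qquad n_0\in\{0,1\}^d,\quad n_j\in\mathbb N^d.$$
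Here $\chi(n)\in\{0,1\}^d$ records which counters are nonzero, and $D$ takes values in $\{-1,0,1\}^d$. Let coordinate 1 belong to the halting instruction. It is eventually always 1 if the machine halts, and is always 0 otherwise.

Extend $D$ multilinearly to $[0,1]^d$. In the maximum norm, which we use throughout this section, $|D|\le1$ and $D$ is $2d$-Lipschitz.

Identify $\mathbb R\cup\{\infty\}$ with the unit circle by $x\mapsto\big(\frac{1-x^2}{1+x^2},\frac{2x}{1+x^2}\big)$. The functions
$$\frac1{1+x^2},\qquad\frac x{1+x^2},\qquad\operatorname{sat}(x):=\frac{x^2}{1+x^2}$$
are regular on this circle. On a product of circles, consider an update $x\mapsto(\alpha_1x+\alpha_2)/(\alpha_3x+\alpha_4)$ with regular coefficients and with $\alpha_1\alpha_4-\alpha_2\alpha_3$ nowhere zero. It is regular: the new circle coordinates are regular functions divided by
$$\frac{(\alpha_1x+\alpha_2)^2+(\alpha_3x+\alpha_4)^2}{1+x^2},$$
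which is regular and vanishes nowhere, including at $x=\infty$.

Our torus has a clock with coordinates $\tau,w,r_+,r_-$. For each $i\le d$ it also has a comparator $\sigma_i$ and registers $a_i,b_i$. Put $\gamma=10^{-5}$ and $\kappa=1/(100d)$, and write
$$w=\tan\frac\theta2,\qquad\alpha=\frac{\kappa\tau}{2(1+\tau^2)},\qquad g_\pm=\gamma\operatorname{sat}(r_\pm),\qquad c_i=\operatorname{sat}(\sigma_i).$$
The map $f$ performs the following updates simultaneously:
$$\begin{aligned}
\tau&\mapsto\tau+1, & w&\mapsto\frac{w+\alpha}{1-\alpha w},\\
r_\pm&\mapsto\tfrac25(2\pm\sin\theta)\,r_\pm, & \sigma_i&\mapsto\big(\tfrac18+6\operatorname{sat}(a_i)\big)\,\sigma_i,\\
b_i&\mapsto b_i+\frac{g_+}{1+a_i^2}\big(a_i+D_i(c)-b_i\big),\quad & a_i&\mapsto a_i+\frac{g_-}{1+b_i^2}\,(b_i-a_i).
\end{aligned}$$
Since $\sin\theta=2w/(1+w^2)$ and $0\le g_\pm<1$, every update has the form just described. So $f$ is regular, with rational coefficients. We start from
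$$\tau=r_\pm=\sigma_i=1,\qquad w=0,\qquad a=b=n_0 .$$

### 3.2 The clock

Each step increases $\theta$ by $2\arctan\alpha$. Regarding $\theta_t$ as a real number, we have $\theta_t\to\infty$ and $0<\theta_{t+1}-\theta_t\le\kappa/(t+1)$. Let $T_l$ be the first time at which $\theta_t\ge l\pi/3$.

**Lemma 3.1.** *We have $T_{l+1}\ge e^{100d}(T_l+1)$. For either sign,*
$$g_\pm(t)\le\gamma e^{-t/5}\ \text{ if }\pm\sin\theta_t\le0,\qquad g_\pm(t)\ge\gamma/2\ \text{ if }\pm\sin\theta_t\ge\sqrt3/2 .$$

*Proof.* The first claim follows from
$$\frac\pi3-\kappa\le\theta_{T_{l+1}}-\theta_{T_l}\le\kappa\Big(1+\ln\frac{T_{l+1}}{T_l+1}\Big).$$
The functions $\phi_\pm(\theta)=\ln\big(\frac25(2\pm\sin\theta)\big)$ are 1-Lipschitz, and $\ln r_\pm(t)=\sum_{s<t}\phi_\pm(\theta_s)$. Hence
$$\big|\ln r_\pm(t)-t\phi_\pm(\theta_t)\big|\le\sum_{s<t}(\theta_t-\theta_s)=\sum_{s<t}(s+1)(\theta_{s+1}-\theta_s)\le\kappa t .$$
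In the first case $\phi_\pm(\theta_t)\le\ln0.8<-0.2$, so $r_\pm(t)\le e^{-t/10}$. In the second case $\phi_\pm(\theta_t)>0.1$, so $r_\pm(t)\ge1$. □

### 3.3 The simulation

Put $\epsilon_j=2^{-j}/100$.

**Lemma 3.2.** *For every $j\ge0$,*
$$|a(T_{6j})-n_j|\le5\sum_{i<j}\epsilon_i\le\tfrac1{10}.$$
*If coordinate 1 is the same in $n_j$ and $n_{j+1}$, then $a_1$ stays within $1/4$ of that value throughout $[T_{6j},T_{6j+6}]$.*

*Proof.* Each step moves every register part of the way towards a target: $b$ towards $a+D(c)$, and $a$ towards $b$. So $|a(t)|,|b(t)|\le t+1$, and each register is within $2t+3$ of its target.

Assume the bound for $j$. Write $t_l=T_{6j+l}$, and put
$$\bar a=a(t_0),\qquad\bar b=\bar a+n_{j+1}-n_j .$$
Lemma 3.1 gives $t_0\ge10j$ and $t_1\ge e^{100d(6j+1)}$. Since $\sum_{t\ge0}(2t+3)e^{-t/10}<300$,
$$\sum_{t\ge t_0}\gamma e^{-t/5}(2t+3)\le300\,\gamma\,e^{-t_0/10}\le\epsilon_j.\tag{5}$$

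*The register $a$ holds its value.* On $[t_0,t_3)$ we have $\sin\theta_t\ge0$. By Lemma 3.1 and (5), $|a(t)-\bar a|\le\epsilon_j$ on $[t_0,t_3]$. In particular $|a(t)-n_j|\le1/4$ there.

*The comparators settle.* The multiplier of $\sigma_i$ always lies in $[1/8,8]$, so $|\log_2\sigma_i(t_0)|\le3t_0$. The multiplier is at most $1/2$ when $|a_i|\le1/4$, and at least $2$ when $a_i\ge3/4$. So for $t\in[t_1,t_3]$, the number $\log_2\sigma_i(t)$ has absolute value at least $t-4t_0\ge t_1/2$, and it is positive exactly when counter $i$ of $n_j$ is nonzero. Therefore $|c-\chi(n_j)|\le2^{-t_1}$. As $2d\,2^{-t_1}\le\epsilon_j$, the target $a+D(c)$ is within $2\epsilon_j$ of $\bar b$ throughout $[t_1,t_3]$.

*The register $b$ is written.* Let $I=[\bar b_i-2\epsilon_j,\bar b_i+2\epsilon_j]$. Moving $b_i$ a fraction $\lambda$ of the way to a point of $I$ multiplies its distance from $I$ by at most $1-\lambda$. This distance is at most $2t_1+3$ at time $t_1$, and it does not increase on $[t_1,t_3]$. On $[t_1,t_2)$ we have $\sin\theta_t\ge\sqrt3/2$ and $|a_i|\le j+3$, so
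$$\lambda\ge\frac{\gamma}{2(1+(j+3)^2)}\ge\frac{\gamma}{2\sqrt{t_1}}.$$
Also $t_2-t_1\ge2t_1/\gamma$. The distance at time $t_3$ is thus at most $(2t_1+3)e^{-\sqrt{t_1}}\le\epsilon_j$. Hence $|b(t_3)-\bar b|\le3\epsilon_j$.

*The register $b$ is copied to $a$.* On $[t_3,t_6)$ we have $\sin\theta_t\le0$. By (5), $|b(t)-\bar b|\le4\epsilon_j$ on $[t_3,t_6]$, and in particular $|b|\le j+3$ there. Apply the preceding argument to $a_i$, with the interval $[\bar b_i-4\epsilon_j,\bar b_i+4\epsilon_j]$ and the window $[t_4,t_5)$. It gives $|a(t_6)-\bar b|\le5\epsilon_j$, which completes the induction.

If coordinate 1 does not change, then $\bar b_1=\bar a_1$. So $a_1$ already lies in the last interval on $[t_0,t_3]$, and it cannot leave that interval on $[t_3,t_6]$. Since $1/10+4\epsilon_j<1/4$, the second claim follows. □

*Proof of Theorem 1.4.* If the machine never halts, Lemma 3.2 gives $|a_1|\le1/4$ at all times, so $\sigma_1\to0$. If it halts, then eventually $a_1\ge3/4$ at all times, so $\sigma_1\to\infty$. The regular function
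$$y=\tfrac1{10}+\tfrac45\operatorname{sat}(\sigma_1)$$
starts at $1/2$, and tends to $1/10$ in the first case and to $9/10$ in the second. Apply Theorem 1.2. Its statement about intermediate times shows that the whole response curve has the same limit. □

## 4 A convergent class

*Proof of Proposition 1.5.* For positive laws, let $d(\mu,\mu')=\max_s|\log(\mu'(s)/\mu(s))|$. This metric is complete. Let $\phi$ be a positive column vector with $\max\phi\le e^\epsilon\min\phi$. Put $g=\log(\mu'/\mu)$ and
$$\psi(a,b)=\log\sum_s\mu(s)\,e^{ag(s)}\phi(s)^b .$$
Then $\psi(0,0)=\psi(1,0)=0$. The derivative $\partial_a\partial_b\psi$ is the covariance of $g$ and $\log\phi$ under a reweighting of $\mu$. Their standard deviations are at most $d(\mu,\mu')$ and $\epsilon/2$ respectively. Integrating over the unit square gives
$$\Big|\log\frac{\mu'\phi}{\mu\phi}\Big|\le\frac\epsilon2\,d(\mu,\mu').$$

Each coordinate of each summand of (1) has the form $(\mu\phi_1)(\mu\phi_2)/(\mu\phi_3)$, and by hypothesis each $\phi_i$ is a vector of the kind just considered. Hence
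$$d(\Phi(\mu),\Phi(\mu'))\le\tfrac{3\epsilon}2\,d(\mu,\mu'),$$
and geometric convergence follows.

Let $\Phi'$ be the response map of the second chain. The same form shows that $d(\Phi(\mu),\Phi'(\mu))\le3\xi$ for every $\mu$. The distances $d_t$ between the identified laws thus satisfy $d_0\le\xi$ and $d_{t+1}\le\frac{3\epsilon}2d_t+3\xi$, which gives the bound. □

## 5 Conclusion

A rapidly mixing finite Markov chain, together with a graph in which the effect is identifiable at every horizon, can force that effect to be chaotic or to carry out an arbitrary computation. This does not depend on a choice of formula: every model on the graph that fits the data has the same response curve.

The construction has limitations. Our graph has edges of unbounded lag and hidden nodes with many children. Our alphabets are large, and treatment is rare in the observed process, although its probability does not decay with time. We do not know whether the same phenomena occur with bounded lag. It also remains to find the fewest states that allow chaos, and the largest $\epsilon$ for which the convergence in Proposition 1.5 holds.

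## A Proof of Proposition 1.1

Fix the transition probabilities. We show by induction on $T$ that, for every positive initial law $\mu$, the chain is the observed marginal of a model on $\mathcal G_T$ in which each visible node is a deterministic function of its parents. Random choices made by a state or a measurement are stored in fresh independent components of $U_0$. Those made by $X_t$ are stored in $U_t$. Finite ranges suffice, since only finitely many conditional laws are sampled. The case $T=0$ is immediate.

Let $T\ge1$. The visible nodes from $S_1$ onwards, together with $U_0,U_2,\dots,U_T$, form a copy of $\mathcal G_{T-1}$. By induction, this copy carries a model for the chain started from $\nu$ and a model for the chain started from $\Phi(\mu)$. Call them model 0 and model 1.

Let each of these hidden nodes hold independent values for both models. They determine two independent trajectories $Z^0$ and $Z^1$. Every visible node of the copy is a child of $X_1$, and we let it follow model $X_1$. The observed trajectory from $S_1$ onwards is then $Z^{X_1}$.

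Put $q=\mu E$ and $h_m=\mu A_m/\mu A_m\mathbf 1$. The node $M_1$ is a child of $U_0,U_2,\dots,U_T$, so it can compute the first state $s'$ of $Z^1$. Let it take the value $m$ with probability
$$\frac{q(m)\,h_m(s')}{\Phi(\mu)(s')}.$$
These probabilities sum to 1 by (1). By Bayes' rule, $M_1$ has law $q$. Given $M_1=m$, the trajectory $Z^1$ is the chain started from $h_m$, and $Z^0$ is still the chain started from $\nu$.

Using $U_1$, which is independent of $(M_1,Z^0,Z^1)$, set $X_1=1$ with probability $\mu A_m\mathbf 1/q(m)$. Then
$$\mathbb P(M_1=m,X_1=1,S_1=s')=(\mu A_m)(s'),$$
$$\mathbb P(M_1=m,X_1=0,S_1=s')=\big(q(m)-\mu A_m\mathbf 1\big)\,\nu(s').$$
In both cases the remaining nodes evolve as the chain from $s'$. So the visible nodes other than $S_0$ have the required joint law.

Finally, $S_0$ has no children and is a child of every hidden node. It can therefore compute the values of all the other visible nodes. Let it draw its own value from its conditional law given those values under the chain. The resulting model has the required observed marginal. □
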